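# How Much Can Reconstructing Strata Help Stratified Sampling SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified mini-batch SGD can keep its strata fixed or reconstruct them as the gradients move. We determine the largest possible gain from reconstruction for quadratic losses, when the iterate has an arbitrary log-concave distribution. The gain does not depend on the sample size, the dimension, or the conditioning. For the $k$-means surrogate, the worst-case ratio between the best $K\ge k$ fixed strata and $k$ optimally reconstructed strata is $\Theta\big((kK/(K-k+1))^2\big)$. For the true variance, the worst-case ratio between fixed strata with batch size $B\ge24b$ and reconstructed strata with batch size $b$ is $\Theta(b^3/B)$. Moreover, overlaying the strata of just three random iterates matches the variance of perpetual reconstruction up to a constant. The upper bounds extend to polynomial gradients and to logistic regression with bounded margins.

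## 1 Introduction

The speed of mini-batch Stochastic Gradient Descent (SGD) depends on the variance of its gradient estimates. *Stratified sampling* lowers this variance by grouping instances with similar gradients and sampling every group. The difficulty is that the best grouping changes with the iterate.

One line of work decides how to sample before training. SGD-ss clusters the feature vectors [Zhao and Zhang, 2014], and repulsive point processes use a fixed similarity measure [Zhang *et al.*, 2019]. A second line clusters the current gradients [Liu *et al.*, 2020; Faghri *et al.*, 2020]. In particular, SGD-RS [Liu *et al.*, 2020] reconstructs its strata so that they keep minimizing a $k$-means surrogate of the variance. Its authors show that this minimum never exceeds the bound of SGD-ss. We ask the converse question: *how far ahead of the best fixed strata can reconstruction get?*

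The closest results come from geometry. For points moving along curves of degree $p$, Har-Peled [2004] constructs $k^{p+1}$ static clusters that compete with the optimal $k$-center clustering at all times. Interpolation arguments of this kind need one snapshot per coefficient, which means $k^{d+1}$ strata for affine gradients in $\mathbb R^d$.

Random projections are also related. Projecting to $O(\log k)$ dimensions preserves $k$-means costs [Makarychev *et al.*, 2019]. For min-sum clustering, the analogue of the true variance, Dallal and Krauthgamer [2026] obtain target dimensions depending on the doubling dimension or the aspect ratio. Gradients, however, may be nearly collinear at each iterate. In one dimension, Charikar *et al.* [2023] show that an $r$-approximate clustering of a Gaussian projection is $O(k^4r)$-approximate for the original data. That statement transfers approximation ratios, and does not bound how far the optimal cost can fall.

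For quadratic losses and any log-concave distribution of the iterate, our contributions are the following.

- **Three snapshots suffice.** The common refinement of the $b$ strata used at three random iterates matches perpetual reconstruction. Thus, on average, $b^3$ strata replace $b^{d+1}$.
- **The gain in variance is $\Theta(b^3/B)$** in the worst case, for every fixed batch size $B\ge24b$. The lower bound holds against all iteration-independent samplers.
- **The gain in the surrogate is $\Theta\big((kK/(K-k+1))^2\big)$** in the worst case, for all $K\ge k$. It is $\Theta(k^4)$ for $K=k$ and $\Theta(k^2)$ for every $K\ge2k$.

None of these results assumes separated or balanced clusters. We also derive a guarantee for actual SGD iterates, with no assumption on their distribution.

**Notation.** Vectors are bold and $\|\cdot\|$ is the Euclidean norm. For a partition $A=\{A_i\}$ of $\{1,\dots,n\}$, $|A|$ is the number of strata. Sums over $\{r,s\}$ run over unordered pairs, and sums over $(r,s)$ run over ordered pairs, including $r=s$. The letter $C$ denotes absolute constants.

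## 2 Preliminaries

We minimize $f=\frac1n\sum_{s=1}^nf_s$ over $\mathbb R^d$. Write $\mathbf g_s=\nabla f_s$ and $\Delta_{rs}=\mathbf g_r-\mathbf g_s$.

### 2.1 The Variance and Its Surrogate

Draw one index $s_i$ uniformly and independently from each $A_i$. The estimate $\sum_i\frac{|A_i|}n\mathbf g_{s_i}(\mathbf w)$ is unbiased, and its variance is

$$V(A,\mathbf w)=\frac1{n^2}\sum_i\sum_{\{r,s\}\subseteq A_i}\|\Delta_{rs}(\mathbf w)\|^2.\tag{1}$$

Drawing only once per stratum loses nothing.

**Proposition 1.** *Every stratified estimate with $b$ draws, allocated arbitrarily and taken uniformly with replacement within strata, has variance at least $\min_{|A|\le b}V(A,\mathbf w)$.*

Up to the factor $1/(nb)$, the surrogate minimized by SGD-RS is

$$\phi(A,\mathbf w)=\sum_i\sum_{s\in A_i}\Big\|\mathbf g_s(\mathbf w)-\frac1{|A_i|}\sum_{r\in A_i}\mathbf g_r(\mathbf w)\Big\|^2.\tag{2}$$

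### 2.2 Fixed and Reconstructed Strata

Let $\mathbf w$ have distribution $\nu$, with every $\mathbf g_s$ square integrable. We compare

$$V_B^{\rm fix}=\min_{|A|\le B}\mathbb E\,V(A,\mathbf w)\qquad\text{and}\qquad V_b^{\rm re}=\mathbb E\min_{|A|\le b}V(A,\mathbf w),$$

and define $\phi_K^{\rm fix}$ and $\phi_k^{\rm re}$ in the same way. The quantities marked "re" describe an ideal SGD-RS that finds optimal strata at every iterate for free.

Fixed strata depend on the gradients only through the $L^2(\nu)$ distances

$$D_{rs}=\big(\mathbb E\|\Delta_{rs}(\mathbf w)\|^2\big)^{1/2}.$$

For quadratic losses, these can be computed from the mean and covariance of $\nu$.

## 3 Method

We give two constructions of fixed strata.

### 3.1 Overlaying Snapshots

A *stratifying rule* is a measurable map $\mathbf w\mapsto A(\mathbf w)$. Algorithm 1 calls such a rule $q$ times and never again.

> **Algorithm 1** Overlay
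>
> **Input:** a rule $A(\cdot)$, the distribution $\nu$, an integer $q$.
> 1. Draw $\mathbf w_1,\dots,\mathbf w_q$ independently from $\nu$.
> 2. Put two indices in one stratum if they share a stratum in each of $A(\mathbf w_1),\dots,A(\mathbf w_q)$.

### 3.2 Controlling the Batch Size

Algorithm 2 trades the number of strata against the variance through a price $\lambda$. Its weight $\omega_s$ plays the role of a sampling rate for instance $s$. Raising and freezing weights is the dual ascent idea of Jain and Vazirani [2001]. Bartal *et al.* [2001] applied primal-dual methods to min-sum clustering.

> **Algorithm 2** Stratifying by Weights
>
> **Input:** the distances $D_{rs}$ and a price $\lambda>0$. Let $u_0<1/n$ be a power of two.
> 1. For each stage $u=u_0,2u_0,\dots,1$, set $\omega_s=u$ for all unfrozen $s$. Then freeze every unfrozen $s$ with $\sum_r\omega_r\mathbf 1[D_{rs}^2\le\lambda u\omega_r]\ge1$.
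> 2. Visit the indices in nondecreasing order of weight. Assign $s$ to an existing center $c$ with $D_{sc}^2\le6\lambda\omega_s\omega_c$. If there is none, make $s$ a center and assign it to itself.
> 3. Cut the $n_c$ indices assigned to each center $c$ into $\lceil n_c\omega_c\rceil$ strata of size at most $1/\omega_c$.

## 4 Theoretical Analysis

This section states the upper bounds, and the Appendix contains all proofs. The hypothesis is that two gradients are rarely much closer than their root-mean-square distance.

**Assumption 1** ($(\kappa,p)$-spread). *For some $\kappa\ge1$ and integer $p\ge1$, all $r,s$ and all $u\in(0,1]$ satisfy*

$$\nu\big(\|\Delta_{rs}(\mathbf w)\|<u^pD_{rs}/\kappa\big)\le u.$$

The inequality of Carbery and Wright [2001] gives the main example.

**Proposition 2.** *If $\nu$ is log-concave and the $\mathbf g_s$ are polynomial maps of degree at most $p$, then Assumption 1 holds with $\kappa=(Cp)^p$.*

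Quadratic losses therefore have $p=1$ and $\kappa=C$. Log-concave distributions include all Gaussians, uniform distributions on segments and convex bodies, and Gibbs distributions of convex objectives. From now on, $q=2p+1$.

### 4.1 Three Snapshots Suffice

For a rule $A(\cdot)$, let $\pi_{rs}$ be the probability that $r$ and $s$ share a stratum of $A(\mathbf w)$. The rule may group two instances exactly when their gradients are closest. The next lemma limits what this timing can save.

**Lemma 3.** *Under Assumption 1, every rule satisfies*

$$\frac1{n^2}\sum_{\{r,s\}}\pi_{rs}^{\,q}D_{rs}^2\le q\kappa^2\,\mathbb E\,V(A(\mathbf w),\mathbf w).\tag{3}$$

The power $\pi_{rs}^q$ is also the probability that a pair stays together in Algorithm 1.

**Theorem 4.** *Under Assumption 1, apply Algorithm 1 to any rule with at most $b$ strata. Its output $A^*$ has at most $b^q$ strata, and for an independent $\mathbf w\sim\nu$,*

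$$\mathbb E\,V(A^*,\mathbf w)\le q\kappa^2\,\mathbb E\,V(A(\mathbf w),\mathbf w).$$

**Remark.** For quadratic losses $q=3$ in every dimension. Two snapshots cannot suffice, by Theorem 10 with $B=b^2$.

### 4.2 The Gain in Variance

Call a pair *near* if the final weights of Algorithm 2 satisfy $D_{rs}^2\le\lambda\omega_r\omega_s/4$, and *far* otherwise. Let $\Omega=\sum_s\omega_s$.

**Lemma 5.** *The output $A$ of Algorithm 2 satisfies*

$$|A|\le3\Omega,\qquad n^2\,\mathbb E\,V(A,\mathbf w)\le6\lambda\Omega,\qquad\sum_{(r,s)\ \rm near}\omega_r\omega_s\le4\Omega.$$

If $\Omega$ is much larger than $b$, any $b$ strata must contain many far pairs. Combining this observation with Lemma 3 bounds $\Omega$.

**Theorem 6.** *Under Assumption 1, for every $B\ge24b$,*

$$V_B^{\rm fix}\le144\,q\kappa^2\,\frac{(2b)^q}{B}\,V_b^{\rm re}.$$

*For quadratic losses and log-concave $\nu$, the factor is $O(b^3/B)$.*

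### 4.3 The Gain in the Surrogate

For the surrogate we can treat every $K\ge k$. We first allow a constant factor more strata.

**Lemma 7.** *Under Assumption 1, $\phi_{128k}^{\rm fix}\le72\kappa^2(8k)^{2p}\phi_k^{\rm re}$.*

One random snapshot then tells us how to merge these strata.

**Theorem 8.** *Under Assumption 1, let $K\ge k$ and $\Lambda=kK/(K-k+1)$. Then*

$$\phi_K^{\rm fix}\le1184\,\kappa^2\,(2^{15}\Lambda)^{2p}\,\phi_k^{\rm re}.$$

*For quadratic losses and log-concave $\nu$, the factor is $O(\Lambda^2)$.*

### 4.4 Convergence Without Reconstruction

Actual SGD iterates need not be log-concave, and they depend on the strata. For convex quadratics, Theorem 6 still applies to them.

Suppose each $f_s$ is quadratic with Hessian $0\preceq H_s\preceq LI$, and $H=\frac1n\sum_sH_s\succ0$. Let $\mathbf w^*$ minimize $f$. For $\mathbf w^0\ne\mathbf w^*$, put

$$W=\{\mathbf w:f(\mathbf w)\le f(\mathbf w^0)\},\qquad\sigma^2=\max_{\mathbf w\in W}\min_{|A|\le b}V(A,\mathbf w).$$

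**Theorem 9.** *For every $B\ge24b$, horizon $T$ and step size $0<\eta\le1/(2L)$, there is a single partition $A$ with $|A|\le B$ for which unprojected stratified SGD started at $\mathbf w^0$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,V(A,\mathbf w^t)\le\frac{Cb^3}B\sigma^2$$

*and*

$$\frac1T\sum_{t<T}\mathbb Ef(\mathbf w^t)-f(\mathbf w^*)\le\frac{\|\mathbf w^0-\mathbf w^*\|^2}{2\eta T}+\frac{C\eta b^3}B\sigma^2.$$

**Remark.** Here $\sigma^2$ is a maximum over the sublevel set, whereas Liu *et al.* [2020] maximize over the visited iterates. The partition may depend on $f_1,\dots,f_n$, $\mathbf w^0$, $\eta$ and $T$, but not on the sampled batches.

## 5 Examples

### 5.1 Least Squares

Least squares with nearly parallel features shows that Theorems 4, 6 and 8 are tight for $p=1$.

**Theorem 10.** *(i) For all $K\ge k\ge1$, some least squares problem with a log-concave $\nu$ has*

$$\phi_K^{\rm fix}>\frac{\Lambda^2}{2000}\,\phi_k^{\rm re}.$$

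*(ii) For all $B\ge b\ge1$, some least squares problem with a log-concave $\nu$ has the following property. Every estimate of $\nabla f(\mathbf w)$ that reads at most $B$ component gradients, and depends on $\mathbf w$ only through them, has mean squared error greater than $\frac{b^3}{4B}V_b^{\rm re}$.*

Part (ii) covers fixed strata, fixed importance sampling and repulsive point processes.

**Remark.** Some hypothesis on $\nu$ is necessary. In the construction of Appendix A.6, let the residuals be uniform on $\{0,1\}$ instead of $[0,1]$. Two reconstructed strata then have cost tending to zero with $\delta$, while fewer than $n$ fixed strata do not.

### 5.2 Logistic Regression

Assumption 1 also holds for some non-polynomial gradients.

**Proposition 11.** *Let $f_s(\mathbf w)=\log(1+e^{-y_s\langle\mathbf x_s,\mathbf w\rangle})$ with $y_s=\pm1$ and $\|\mathbf x_s\|=1$. If $\nu$ is log-concave and $|\langle\mathbf x_s,\mathbf w\rangle|\le M$ on its support for all $s$, then Assumption 1 holds with $p=1$ and $\kappa=Ce^M$.*

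## 6 Conclusion

For quadratic losses and log-concave iterates, the gain from reconstruction is bounded in terms of the numbers of strata alone. In the worst case, a fixed batch of order $b^3$ is necessary and sufficient to replace a reconstructed batch of size $b$. We have not determined the sharp exponents for $p\ge2$, or the gain in true variance when $b\le B<24b$.

## A Appendix: Proofs

We repeatedly use the following fact. For points $(v_s)_{s\in S}$ of a Hilbert space with mean $\bar v$, and any point $c$,

$$\frac1{|S|}\sum_{\{r,s\}\subseteq S}\|v_r-v_s\|^2=\sum_{s\in S}\|v_s-\bar v\|^2\le\sum_{s\in S}\|v_s-c\|^2.\tag{4}$$

It applies both in $\mathbb R^d$ and in $L^2(\nu;\mathbb R^d)$. Optimal rules are made measurable by breaking ties in a fixed order.

### A.1 Propositions 1, 2 and 11

*Proof of Proposition 1.* With $b_i$ draws from $A_i$, the variance is

$$\frac1{n^2}\sum_i\frac1{b_i}\sum_{\{r,s\}\subseteq A_i}\|\Delta_{rs}(\mathbf w)\|^2.$$

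Color the members of each $A_i$ independently and uniformly with $b_i$ colors private to $A_i$. The color classes form at most $b$ strata, and the expectation of (1) equals the displayed variance. ∎

*Proof of Proposition 2.* Theorem 8 of Carbery and Wright [2001] gives an absolute constant $C_0\ge1$ such that

$$\nu\big(|P|<\epsilon\|P\|_{L^2(\nu)}\big)\le C_0\,p\,\epsilon^{1/p}$$

for every log-concave probability measure $\nu$, real polynomial $P$ of degree at most $p$, and $\epsilon>0$.

Assume $D_{rs}>0$. Let $\mathbf z$ be standard Gaussian and $P_{\mathbf z}=\langle\mathbf z,\Delta_{rs}\rangle$. The quadratic form $\|P_{\mathbf z}\|_{L^2(\nu)}^2$ has mean $D_{rs}^2$ and second moment at most $3D_{rs}^4$. By Paley–Zygmund, it exceeds $D_{rs}^2/2$ with probability at least $1/12$. For each $\mathbf w$, Chebyshev's inequality gives $|P_{\mathbf z}(\mathbf w)|\le5\|\Delta_{rs}(\mathbf w)\|$ except with probability at most $1/25$.

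Hence, whenever $\|\Delta_{rs}(\mathbf w)\|<\epsilon D_{rs}$, we have $|P_{\mathbf z}(\mathbf w)|<8\epsilon\|P_{\mathbf z}\|_{L^2(\nu)}$ with probability at least $1/24$. By Fubini's theorem,

$$\nu(\|\Delta_{rs}\|<\epsilon D_{rs})\le24C_0\,p\,(8\epsilon)^{1/p}.$$

Take $\kappa=8(24C_0p)^p$. ∎

*Proof of Proposition 11.* Put $\mathbf a_s=y_s\mathbf x_s$, $h(t)=1/(1+e^t)$ and $h_s=h(\langle\mathbf a_s,\mathbf w\rangle)$. Then $\mathbf g_s=-h_s\mathbf a_s$ and

$$\|\Delta_{rs}\|^2=(h_r-h_s)^2+h_rh_s\|\mathbf a_r-\mathbf a_s\|^2.$$

On $[-M,M]$, both $h$ and $|h'|$ lie in $[e^{-M}/4,1]$. So $\|\Delta_{rs}\|$ lies between $e^{-M}/4$ and $1$ times the norm of the affine map $\mathbf w\mapsto(\langle\mathbf a_r-\mathbf a_s,\mathbf w\rangle,\ \mathbf a_r-\mathbf a_s)$. Apply the preceding proof to this map. ∎

### A.2 Lemma 3 and Theorem 4

Let $E$ be the event that $r$ and $s$ share a stratum of $A(\mathbf w)$. By Assumption 1, the event $E\cap\{\|\Delta_{rs}\|\ge u^pD_{rs}/\kappa\}$ has probability at least $\pi_{rs}-u$. Integrating the tail gives

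$$\mathbb E\big[\mathbf 1_E\|\Delta_{rs}\|^2\big]\ge\frac{D_{rs}^2}{\kappa^2}\int_0^{\pi_{rs}}(\pi_{rs}-u)\,2p\,u^{2p-1}\,du=\frac{\pi_{rs}^{\,q}D_{rs}^2}{q\kappa^2}.$$

Summing over pairs proves (3).

In Algorithm 1, a stratum is determined by $q$ labels, each with at most $b$ values. The indices $r,s$ share a stratum with probability $\pi_{rs}^q$, independently of $\mathbf w$. Thus $\mathbb E\,V(A^*,\mathbf w)$ equals the left side of (3). ∎

### A.3 Lemma 5 and Theorem 6

*Proof of Lemma 5.* No index freezes at stage $u_0$, since $nu_0<1$. All freeze by stage $1$, because of the term $r=s$. Let $\omega$ denote the final weights, so that $r$ has weight $\omega_r\wedge u=\min(\omega_r,u)$ at stage $u$. Define

$$F_s(u)=\sum_r(\omega_r\wedge u)\,\mathbf 1\big[D_{rs}^2\le\lambda u(\omega_r\wedge u)\big].$$

Then $F_s(\omega_s)\ge1$, and $F_s(u)<1$ at every stage $u<\omega_s$.

*Near pairs.* If $(r,s)$ is near and $\omega_r\le\omega_s$, then $r$ contributes at least $\omega_r/2$ to $F_s(\omega_s/2)<1$. For fixed $s$, such indices $r$ therefore have total weight below $2$. Multiplying by $\omega_s$, summing, and using symmetry gives the bound $4\Omega$.

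*Number of strata.* For a center $c$, let

$$N_c=\{r:\ \omega_r\le2\omega_c,\ D_{rc}^2\le\lambda\omega_c(\omega_r\wedge\omega_c)\}.$$

The remaining contributors to $F_c(\omega_c)$ form the set

$$U=\{r:\ \omega_r>2\omega_c,\ D_{rc}^2\le\lambda\omega_c^2\},$$

and each contributes $\omega_c$. Any two members of $U$ have squared distance at most $\lambda(2\omega_c)^2$. So if $r\in U$, then $2\omega_c|U|\le F_r(2\omega_c)<1$. It follows that $N_c$ has total weight at least $1/2$.

The sets $N_c$ are disjoint. Indeed, suppose $c$ precedes $c'$ and $r\in N_c\cap N_{c'}$. Then

$$D_{cc'}^2\le2D_{rc}^2+2D_{rc'}^2\le2\lambda\omega_c^2+2\lambda\omega_{c'}\omega_r\le6\lambda\omega_c\omega_{c'},$$

so $c'$ would not have become a center. Hence there are at most $2\Omega$ centers. Every $s$ assigned to $c$ has $\omega_s\ge\omega_c$, so

$$|A|\le2\Omega+\sum_cn_c\omega_c\le3\Omega.$$

*Variance.* For a stratum $S$ arising from center $c$, (4) gives

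$$\sum_{\{r,s\}\subseteq S}D_{rs}^2\le|S|\sum_{s\in S}D_{sc}^2\le6\lambda\sum_{s\in S}\omega_s.$$

Sum over the strata. ∎

*Proof of Theorem 6.* Let $\pi_{rs}$ belong to the rule minimizing $V$ with at most $b$ strata, and put

$$Z=8q\kappa^2(2b)^qn^2V_b^{\rm re}.$$

At each $\mathbf w$, the squared total weights of the strata sum to at least $\Omega^2/b$, by Cauchy–Schwarz. If $\Omega\ge8b$, Lemma 5 therefore gives

$$\sum_{(r,s)\ \rm far}\omega_r\omega_s\pi_{rs}\ge\frac{\Omega^2}b-4\Omega\ge\frac{\Omega^2}{2b}.$$

Apply Jensen's inequality to $\pi_{rs}\mathbf 1[(r,s)\text{ far}]$ with the probabilities $\omega_r\omega_s/\Omega^2$. This yields

$$\sum_{\{r,s\}}\pi_{rs}^qD_{rs}^2\ge\frac\lambda8\sum_{(r,s)\ \rm far}\omega_r\omega_s\pi_{rs}^q\ge\frac{\lambda\Omega^2}{8(2b)^q}.$$

By Lemma 3, $\Omega\ge8b$ thus implies $\lambda\Omega^2\le Z$.

Choose any $\lambda>9Z/B^2$. Since $B/3\ge8b$, we must have $\Omega\le B/3$. Lemma 5 then provides at most $B$ strata and shows $n^2V_B^{\rm fix}\le2\lambda B$. Letting $\lambda\downarrow9Z/B^2$ gives $n^2V_B^{\rm fix}\le18Z/B$, as claimed. ∎

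### A.4 Lemma 7 and Theorem 8

Let $A(\mathbf w)$ minimize $\phi$ with at most $k$ strata. Let $e_s(\mathbf w)$ be the squared distance from $\mathbf g_s(\mathbf w)$ to the mean of its stratum, so that $\mathbb E\sum_se_s=\phi_k^{\rm re}$.

*Proof of Lemma 7.* We adapt the radii and greedy selection of Mettu and Plaxton [2003]. We then count close pairs in two ways, in the spirit of Kaufman [1968].

For $\lambda>0$, define

$$\rho_s=\min\big\{\rho>0:\ \rho^2\,|\{r:D_{rs}\le\rho\}|\ge\lambda\big\},\qquad R=\sum_s\rho_s^2.$$

Inclusion of balls and minimality give, respectively,

$$\rho_r\le\rho_s+D_{rs},\qquad\rho_s^2\,|\{r:D_{rs}<\rho_s\}|\le\lambda.\tag{5}$$

Visit the indices in nondecreasing order of $\rho_s$. Assign $s$ to an existing center within distance $2\rho_s$, or make it a center if there is none. By (4), the resulting partition has expected surrogate at most $4R$.

The balls $\{r:D_{rc}\le\rho_c\}$ around the centers are disjoint. Moreover, every $r$ in the ball of $c$ has $\rho_r>\rho_c/2$. Otherwise $r$ was visited before $c$, and its center lies within $2\rho_r+\rho_c\le2\rho_c$ of $c$, which is impossible. Each ball therefore contributes at least $\lambda/4$ to $R$, and there are at most $4R/\lambda$ centers.

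It remains to bound $R$. Put $\epsilon=(8k)^{-p}/\kappa$ and $Z=18\phi_k^{\rm re}/\epsilon^2$. Call $s$ *tight* at $\mathbf w$ if $e_s<\epsilon^2\rho_s^2/9$, and let $X=\sum_{s\text{ tight}}\rho_s^2$. Then $\mathbb EX\ge R-Z/2$.

Give the ordered pair $(r,s)$ the weight $\rho_r^2\rho_s^2$. By Cauchy–Schwarz, the pairs of tight indices sharing a stratum of $A(\mathbf w)$ have total weight at least $X^2/k$. They are of two kinds.

- Pairs with $D_{rs}<\rho_s$ have $\rho_r\le2\rho_s$. By (5), their total weight is at most $4\lambda R$.
- Pairs with $D_{rs}\ge\rho_s$ have $\rho_r\le2D_{rs}$, so $\|\Delta_{rs}\|<\epsilon(\rho_r+\rho_s)/3\le\epsilon D_{rs}$. For each pair, this has probability at most $1/(8k)$.

Taking expectations,

$$\frac{(\mathbb EX)^2}k\le4\lambda R+\frac{R^2}{8k}.$$

If $R\ge Z$, then $\mathbb EX\ge R/2$, which forces $R\le32k\lambda$. So for every $\lambda>Z/(32k)$ we have $R\le32k\lambda$, whether or not $R\ge Z$. The partition then has at most $128k$ strata and cost at most $128k\lambda$. Letting $\lambda\downarrow Z/(32k)$ gives $\phi_{128k}^{\rm fix}\le4Z$. ∎

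*Proof of Theorem 8.* Since $\Lambda\ge k$, Lemma 7 covers $K\ge128k$. Otherwise, put $j=K-k+1$ and $u=j/(2^{15}k^2)\le1$. Let $P_1,\dots,P_N$, with $N\le128k$, attain $\Phi=\phi_{128k}^{\rm fix}$.

Independently draw $\mathbf w\sim\nu$ and a uniform representative $z_i$ of each block $P_i$. As in Charikar *et al.* [2023], only $O(k^2)$ distances now need to be controlled. Call a pair of representatives *contracted* if $\|\Delta_{z_iz_l}(\mathbf w)\|<u^pD_{z_iz_l}/\kappa$. The expected number of contracted pairs is at most $uN^2/2\le j/4$. Also,

$$\mathbb E\sum_i\sum_{s\in P_i}D_{sz_i}^2=2\Phi,\qquad\mathbb E\sum_i|P_i|\,e_{z_i}=\phi_k^{\rm re}.$$

By three applications of Markov's inequality, some outcome has at most $j-1$ contracted pairs, while these two sums are at most $8\Phi$ and $4\phi_k^{\rm re}$. Fix this outcome.

For each contracted pair, set aside one of its two blocks as a stratum. Merge the other blocks whenever their representatives share a stratum of $A(\mathbf w)$. This produces at most $k+j-1=K$ strata.

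In a merged stratum, let $z_*$ be the representative with the smallest $e_z$. No pair of representatives in this stratum is contracted, so each of them satisfies

$$D_{z_iz_*}^2\le4\kappa^2u^{-2p}e_{z_i}.$$

Apply (4) with center $z_*$ in each merged stratum and center $z_i$ in each block set aside. Since $D_{sz_*}^2\le2D_{sz_i}^2+2D_{z_iz_*}^2$,

$$\phi_K^{\rm fix}\le16\Phi+32\kappa^2u^{-2p}\phi_k^{\rm re}.$$

Lemma 7 and $1/u\le2^{15}\Lambda$ finish the proof. ∎

### A.5 Theorem 9

Let $\bar{\mathbf w}^t$ be the iterates of exact gradient descent from $\mathbf w^0$ with step size $\eta$. They stay in the ellipsoid $W$.

*Choosing the strata.* In this step only, use affine coordinates in which $W$ is the unit ball. The matrix $\Sigma=\frac1T\sum_{t<T}\bar{\mathbf w}^t(\bar{\mathbf w}^t)^\top$ has trace at most $1$. Let $\mathbf z\sim N(0,\Sigma/6)$, and let $\nu$ be its law conditioned on $W$. This law is symmetric and log-concave. For every $\mathbf a$, the Gaussian fourth moment formula gives

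$$\mathbb E\big[\langle\mathbf a,\mathbf z\rangle^2\mathbf 1_{\|\mathbf z\|>1}\big]\le\mathbb E\big[\langle\mathbf a,\mathbf z\rangle^2\|\mathbf z\|^2\big]\le3\,\mathbb E\langle\mathbf a,\mathbf z\rangle^2\,\mathbb E\|\mathbf z\|^2\le\tfrac12\mathbb E\langle\mathbf a,\mathbf z\rangle^2.$$

Hence $\mathbb E_\nu\langle\mathbf a,\mathbf w\rangle^2\ge\mathbf a^\top\Sigma\mathbf a/12$. By symmetry, for every $\beta\in\mathbb R$,

$$\frac1T\sum_{t<T}(\langle\mathbf a,\bar{\mathbf w}^t\rangle+\beta)^2\le2\mathbf a^\top\Sigma\mathbf a+2\beta^2\le24\,\mathbb E_\nu(\langle\mathbf a,\mathbf w\rangle+\beta)^2.$$

Let $A$ attain $V_B^{\rm fix}$ for this $\nu$. The function $V(A,\cdot)$ is a sum of squares of affine functions, and $V_b^{\rm re}\le\sigma^2$. Theorem 6 therefore gives

$$\frac1T\sum_{t<T}V(A,\bar{\mathbf w}^t)\le24V_B^{\rm fix}\le\frac{Cb^3}B\sigma^2.\tag{6}$$

*Adding the noise.* Return to the original coordinates. Put $\mathbf v^t=\mathbf w^t-\bar{\mathbf w}^t$ and $V_t=\mathbb E\,V(A,\mathbf w^t)$. Then

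$$\mathbf v^{t+1}=(I-\eta H)\mathbf v^t-\eta\boldsymbol\zeta^t,$$

where the noise $\boldsymbol\zeta^t$ has conditional mean zero and $\mathbb E\|\boldsymbol\zeta^t\|^2=V_t$. Hence $\mathbb E\mathbf v^t=0$ and

$$\mathbb E\|\mathbf v^{t+1}\|^2\le\mathbb E\|\mathbf v^t\|^2-\eta\,\mathbb E\langle\mathbf v^t,H\mathbf v^t\rangle+\eta^2V_t.\tag{7}$$

Since $\mathbf v^0=0$, summing gives $\sum_{t<T}\mathbb E\langle\mathbf v^t,H\mathbf v^t\rangle\le\eta\sum_{t<T}V_t$.

Expand (1) around $\bar{\mathbf w}^t$. The linear term has mean zero. Enlarging the quadratic term to all pairs, and using (4) and $H_s^2\preceq LH_s$, we get

$$V_t\le V(A,\bar{\mathbf w}^t)+\frac1n\sum_s\mathbb E\|H_s\mathbf v^t\|^2\le V(A,\bar{\mathbf w}^t)+L\,\mathbb E\langle\mathbf v^t,H\mathbf v^t\rangle.$$

As $\eta L\le1/2$, it follows that $\sum_{t<T}V_t\le2\sum_{t<T}V(A,\bar{\mathbf w}^t)$. With (6), this proves the first claim.

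Inequality (7) also holds with $\mathbf w^t-\mathbf w^*$ in place of $\mathbf v^t$. The inner product then equals $2(f(\mathbf w^t)-f(\mathbf w^*))$, and summing proves the second claim. ∎

### A.6 Theorem 10

For $\delta\in(0,1)$, take unit vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^n$ with pairwise inner products $1-\delta$. Their Gram matrix is positive definite, so they exist and form a basis. Let $f_s=\xi_s^2/2$, where $\xi_s=\langle\mathbf x_s,\mathbf w\rangle$ is the residual.

Let $\nu$ be uniform on the parallelepiped where all $\xi_s\in[0,1]$. It is log-concave, and the residuals are independent and uniform. Moreover,

$$\|\Delta_{rs}\|^2=(\xi_r-\xi_s)^2+2\delta\xi_r\xi_s.$$

As $\delta\to0$, the fixed and reconstructed costs therefore converge to those of the scalars $\xi_1,\dots,\xi_n$. We compute these limits.

*Part (i).* Put $j=K-k+1$, $n=K+j$ and $m=n-k=2j-1$. A fixed partition has expected surrogate $(n-|A|)/12$, so $\phi_K^{\rm fix}=j/12$.

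If $m>k$, then $K<3j$, $n<4j$ and $\Lambda<3k$. Grouping the residuals by $k$ equal subintervals of $[0,1]$ gives

$$\phi_k^{\rm re}\le\frac n{12k^2}\le\frac{3j}{\Lambda^2}.$$

If $m\le k$, let $h=\lfloor n/(2m)\rfloor\ge n/(4m)$. Sort the residuals, and pair the first with the second, the third with the fourth, and so on. Divide the first $mh$ pairs by rank into $m$ groups of $h$. Merge the closest pair in each group and leave all other indices alone. This gives $n-m=k$ strata.

The minimum of $h$ specified spacings of $n$ uniform points exceeds $x$ with probability $(1-hx)_+^n$. Its second moment is thus $2/\big(h^2(n+1)(n+2)\big)$. A merged pair costs half its squared gap, so

$$\phi_k^{\rm re}\le\frac m{h^2n^2}\le\frac{16m^3}{n^4}\le\frac{128j}{\Lambda^2}.$$

In both cases the limits satisfy $\phi_K^{\rm fix}\ge\Lambda^2\phi_k^{\rm re}/1536$ and $\phi_K^{\rm fix}>0$. A sufficiently small $\delta$ proves (i).

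*Part (ii).* Take $n=2B$ and group the residuals by $b$ equal subintervals. Two indices share a stratum with probability $1/b$, and their conditional mean squared distance is $1/(6b^2)$. The limit of $V_b^{\rm re}$ is therefore at most

$$\binom n2\frac1{6n^2b^3}<\frac1{12b^3}.$$

Fix $\delta$ small enough that $V_b^{\rm re}<1/(12b^3)$.

Reading $\mathbf g_s=\xi_s\mathbf x_s$ reveals only $\xi_s$. Condition on the estimator's random seed and on everything it has read. At least $B$ residuals remain independent and uniform, even if the indices were chosen adaptively. The conditional variance of $\nabla f=\frac1n\sum_s\xi_s\mathbf x_s$, and hence the mean squared error, is at least

$$\frac B{12n^2}=\frac1{48B}>\frac{b^3}{4B}V_b^{\rm re}.\qquad∎$$
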